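# Exact Minimization of Prediction Error Can Prevent Convergence in Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximate dynamic programming, a stepsize is usually called optimal if it minimizes the mean squared prediction error of the next estimate. Ryzhov, Frazier and Powell computed this stepsize for a problem with one state and one action, and proved that the resulting estimates converge. We determine how far this guarantee extends when the minimization is carried out exactly, at every state-action pair, in synchronous approximate value iteration with a finite lookup table and finite-variance rewards. The mean squared error is $O(1/n)$ if there is one action per state, if the horizon is finite, or if every state has fewer than $3/(4\gamma^2)$ actions, where $\gamma$ is the discount factor. This bound on the number of actions is tight up to a constant factor. For every $\gamma\in(0,1)$, we construct a problem with $O(1/\gamma^2)$ actions per state on which, from the usual initialization, the optimal stepsizes do not vanish, and at every iteration the greedy policy is suboptimal with probability at least $0.99$. One state is enough when $\gamma$ is sufficiently small. Two actions are enough when $\gamma$ is sufficiently close to $1$.

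## 1 Introduction

Approximate dynamic programming (ADP) is used for problems in transportation, energy and inventory management where Bellman's equation cannot be solved directly [2]. Its most common form, approximate value iteration, builds an observation $\hat v^n$ from a sampled reward and the current estimate of the downstream value. The observation is then merged with the old estimate by the update
$$\bar v^n=(1-\alpha_{n-1})\bar v^{n-1}+\alpha_{n-1}\hat v^n .$$
When there is one estimate for each state-action pair, this is Q-learning [3]. Stepsizes with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$ give convergence [4], but it can be very slow. This has prompted a search for stepsizes that are optimal in some precise sense.

The standard criterion is the *prediction error* $\mathbb E(\bar v^n-\mathbb E\hat v^n)^2$, which weighs the bias of the estimate against its variance. George and Powell [5] minimized it for independent observations, and a similar criterion is used for stochastic gradients in [6]. Ryzhov, Frazier and Powell [1] took into account the dependence of $\hat v^n$ on $\bar v^{n-1}$. For a model with one state and one action, they derived the minimizer, called OSAVI, and proved that it tends to zero and that the estimates converge in $L^2$. They also derived a finite-horizon formula. For a general Markov decision process (MDP), they identify the difficulty of computing the minimizer as the main obstacle, and substitute an adaptation of the one-state formula. The natural way to improve their work is therefore to compute the true minimizer in general. We ask what would happen if this could be done.

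The answer depends on a well-known effect: the maximum of several noisy estimates is biased upward [7, 8, 9]. Li et al. [10] show that, with standard stepsizes, Q-learning needs more samples with two actions than with one. In these studies, the stepsizes do not react to the bias. The optimal stepsize does react to it, and we show that the resulting feedback can last forever.

Other failures of adaptive stepsizes have different causes. Myopically optimal stepsizes for noisy quadratic minimization can be too small [11]. The Adam method can fail on a sequence of losses with period three [12], and a stepsize fitted to the same sample that it multiplies can also fail [13]. In our examples the samples are i.i.d., the stepsizes are computed from exact moments, and they remain too large.

We study synchronous updates of a lookup table and make the following contributions: 1) We extend the $L^2$ convergence in [1] to all finite MDPs with one action per state, with a finite horizon, or with fewer than $3/(4\gamma^2)$ actions per state, and we obtain the rate $O(1/n)$. 2) We show that this number of actions can be increased by at most a constant factor, uniformly in $\gamma$. For sufficiently small $\gamma$, the counterexample is the one-state model of [1] with additional actions. 3) We show that two actions already prevent convergence when $\gamma$ is sufficiently close to $1$. 4) We show that the one-state OSAVI sequence is square-summable, which was left unproved in [1]. Used as a fixed schedule, it therefore converges on every finite MDP, including those on which the true minimizer fails. We know of no earlier proof of convergence or non-convergence for the true minimizer in a problem with several actions.

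Section 2 defines the rule and states the main result. Section 3 proves convergence. Sections 4 and 5 give the counterexamples. Three proofs are deferred to the Appendix.

## 2 Setup and motivation

Section 2.1 gives the model and the main theorem. Section 2.2 describes informally why convergence can fail.

### 2.1 Mathematical model

Consider an MDP with finitely many states, at most $K$ actions per state, rewards of finite variance, and discount factor $\gamma\in(0,1)$. Let $V^*(S)$ and $Q^*(S,x)$ be the optimal values. In iteration $n$, every state-action pair $z=(S,x)$ receives a sampled reward and next state $(\hat c^n(z),\hat S^n(z))$. Samples are independent across pairs and iterations. With $\bar V^n(S)=\max_x\bar Q^n(S,x)$, the update is
$$\hat v^n(z)=\hat c^n(z)+\gamma\bar V^{n-1}(\hat S^n(z)),\qquad \bar Q^n(z)=(1-\alpha_{n-1}(z))\bar Q^{n-1}(z)+\alpha_{n-1}(z)\hat v^n(z).$$
We take $\bar Q^0=0$ and $\alpha_0=1$, as in the convergence analysis of [1]. For $n\ge2$, the *exact rule* chooses $\alpha_{n-1}(z)$ to solve
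$$\min_{\alpha_{n-1}(z)\in[0,1]}\ \mathbb E\left[\left(\bar Q^n(z)-\mathbb E\hat v^n(z)\right)^2\right].\tag{1}$$
As in [1], expectations are unconditional, so the stepsizes are deterministic. The minimizer is unique unless $\hat v^n(z)=\bar Q^{n-1}(z)$ almost surely. In that case the stepsize has no effect, and we set it to $1$. With one state and one action, the exact rule is OSAVI.

We say that the exact rule *fails* on an MDP if there are a state $S$ with a unique optimal action, an action $x$ at $S$ with a random reward, and a number $\eta>0$, such that the following hold for every $n\ge1$:

1) The stepsize satisfies $\alpha_{n-1}(S,x)\ge0.49$.

2) With probability at least $0.99$, we have $\bar V^n(S)\ge V^*(S)+\eta$, and the optimal action does not maximize $\bar Q^n(S,\cdot)$.

Failure rules out convergence to $Q^*$ in probability, even along a subsequence. Let $K^*(\gamma)$ be the largest $K$ such that the exact rule gives $\bar Q^n\to Q^*$ in $L^2$ on every MDP with discount factor $\gamma$ and at most $K$ actions per state.

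**Theorem 1.** *There are absolute constants $C<\infty$ and $\gamma_1,\gamma_2\in(0,1)$ with the following properties.*

*(a) If $K=1$ or $K\gamma^2<3/4$, the exact rule gives $\bar Q^n\to Q^*$ in $L^2$.*

*(b) For every $\gamma\in(0,1)$, the exact rule fails on some MDP with bounded rewards, deterministic transitions, and at most $C/\gamma^2$ actions per state. This MDP can be chosen to have one state if $\gamma\le\gamma_1$, and to have at most two actions per state if $\gamma\ge\gamma_2$.*

*Consequently, $3/(8\gamma^2)\le K^*(\gamma)\le C/\gamma^2$ for all $\gamma$, and $K^*(\gamma)=1$ for $\gamma\ge\gamma_2$.*

Our examples are easier to describe with initial estimates of the form $\bar Q^0(S,x)=\Phi(S)$. This loses no generality, by the known equivalence between initialization and reward shaping [14, 15]. Indeed, $\bar Q^n(S,x)-\Phi(S)$ is the sequence obtained by starting from zero with rewards $\hat c^n+\gamma\Phi(\hat S^n)-\Phi(S)$. The optimal values shift by the same amount, so the stepsizes, errors and greedy actions are unchanged.

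Throughout, $\|\cdot\|$ is the $L^2$ norm of a random variable, and $\operatorname{sd}$ is its standard deviation.

### 2.2 Motivation: a cycle of period three

Take one state, a small $\gamma$, and many lotteries, each paying $1$ with probability $p$ and $0$ otherwise. Choose their number so that some lottery wins in nearly every round, but repeat winners are rare. If the last two stepsizes were $1$ and $a\ge1/2$, the largest estimate is close to $a$. Thus $\bar V^n$ mainly reflects the most recent stepsize.

Now suppose that $\gamma^2\ll\sqrt p\ll\gamma$. After two steps of size $1$, the mean observation barely moves compared with the noise level $\sqrt p$. The rule therefore averages two observations, with stepsize $1/2$. This halves $\bar V^n$ and lowers the next mean observation by about $\gamma/2$, far more than the noise level. The rule responds with stepsize $1$. That restores $\bar V^n$, so the mean observation jumps back, and the rule again uses stepsize $1$. The stepsizes thus repeat the pattern $1,1,1/2$. Section 4 makes this argument rigorous.

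## 3 The exact rule for approximate value iteration

Section 3.1 derives the properties of a single update. Sections 3.2 and 3.3 use them to prove convergence.

### 3.1 Derivation

Fix a pair $z$ and an iteration $n\ge2$. Let $X$, $Y$ and $X^+$ denote $\bar Q^{n-1}(z)$, $\hat v^n(z)$ and $\bar Q^n(z)$, each with $Q^*(z)$ subtracted. Write $\alpha=\alpha_{n-1}(z)$ and
$$\beta=\mathbb EY-\mathbb EX,\qquad N=\operatorname{Var}X-\operatorname{Cov}(X,Y)+\beta^2,\qquad D=\mathbb E(Y-X)^2 .$$
The objective in (1) equals $\operatorname{Var}X+\beta^2-2\alpha N+\alpha^2D$. When $D>0$, the stepsize is therefore the projection of $N/D$ onto $[0,1]$, as in [1, Section 3.1]. Equivalently, $1-\alpha$ is the projection onto $[0,1]$ of
$$\frac{\operatorname{Var}Y-\operatorname{Cov}(X,Y)}{\beta^2+\operatorname{Var}(Y-X)} .\tag{2}$$

**Proposition 1.** *The exact rule satisfies*
$$\operatorname{Var}X^++(\mathbb EX^+-\mathbb EY)^2\le\operatorname{Var}Y,\tag{3}$$
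$$\operatorname{Var}X^+\le\operatorname{Var}X-\alpha N+\alpha(2-\alpha)\beta^2,\tag{4}$$
$$\|X^+\|^2\le(1-\alpha)\|X\|^2+\alpha\left[\operatorname{Cov}(X,Y)+(\mathbb EY)^2\right].\tag{5}$$
*Inequality (3) also holds for $n=1$.*

*Proof.* Inequality (3) compares the chosen stepsize with the stepsize $1$. Next, the projection formula gives $\alpha^2D\le\alpha N$, so the minimum in (1) is at most $\operatorname{Var}X+\beta^2-\alpha N$. This minimum also equals $\operatorname{Var}X^++(1-\alpha)^2\beta^2$, which proves (4). Adding the identity
$$(\mathbb EX^+)^2=(1-\alpha)(\mathbb EX)^2+\alpha(\mathbb EY)^2-\alpha(1-\alpha)\beta^2$$
to (4) gives (5). ∎

In particular, (3) shows that a deterministic observation is copied exactly.

### 3.2 Convergence analysis

Let $M_n=\max_z\|\bar Q^n(z)-Q^*(z)\|^2$. In this section, constants may depend on the MDP, but not on $n$.

**Theorem 2.** *If $K\gamma^2<3/4$, then $M_n=O(1/n)$.*

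*Proof.* Put $\theta=\frac43K\gamma^2<1$. Suppose that $n\ge2$ and $M_{n-1}\le M\le M_1$. Let $Y_0=\mathbb E[Y\mid\bar Q^{n-1}]$. This is $\gamma$ times an average of the errors $\bar V^{n-1}(S)-V^*(S)$. The square of each such error is at most the sum of the squared errors of the actions at $S$. Hence
$$\|Y_0\|^2\le K\gamma^2M=\tfrac34\theta M .\tag{6}$$
Since $\operatorname{Cov}(X,Y)=\operatorname{Cov}(X,Y_0)\le\frac14\|X\|^2+\operatorname{Var}Y_0$, inequality (5) gives
$$\|X^+\|^2\le\left(1-\tfrac34\alpha\right)\|X\|^2+\tfrac34\alpha\,\theta M .\tag{7}$$
Thus $M_n$ is nonincreasing for $n\ge1$, and $D$ is bounded by a constant.

We next show that a pair with a large error cannot stall. Let $H=(Y_0+\mathbb EY_0)/2$ and $s=\frac12\operatorname{sd}(Y_0)$. Then
$$N=\mathbb E\left[(X-\mathbb EY_0)(X-Y_0)\right]=\|X-H\|^2-s^2,\qquad \|Y_0\|^2=\|H\|^2+3s^2 .$$
By the Cauchy–Schwarz inequality, $(\|H\|+s)^2\le\frac43\|Y_0\|^2\le\theta M$. Whenever $\|X\|^2\ge\theta M$, we therefore have
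$$N\ge(\|X\|-\|H\|)^2-s^2\ge\left(\|X\|-\sqrt{\theta M}\right)^2 .$$

Let $\theta'=(1+\theta)/2$. As long as $\|X\|^2>\theta'M$, the last bound gives $\alpha\ge cM$ for a constant $c>0$. By (7), the mean squared error of the pair then falls by at least $c'M^2$ per iteration, for a constant $c'>0$. Once it is at most $\theta'M$, (7) keeps it there. The bound $M$ can thus be replaced by $\theta'M$ after $O(1/M)$ iterations. Apply this with $M=(\theta')^kM_1$ for $k=0,1,\dots$ and sum the geometric series of waiting times. ∎

With one action, the expected estimates obey a linear recursion, and no restriction on $\gamma$ is needed. The proof is in the Appendix.

**Theorem 3.** *If $K=1$, then $M_n=O(1/n)$ for every $\gamma\in(0,1)$.*

**Corollary 4.** *Let $(\alpha_n)$ be the OSAVI sequence, with $\alpha_0=1$, for a one-state, one-action problem with reward variance $\sigma^2>0$. Then $\alpha_n=O(1/n)$. If this sequence is used at every pair of any MDP from Section 2.1, then $\bar Q^n\to Q^*$ almost surely.*

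*Proof.* In the one-state problem, $D\ge\sigma^2$ and $N=(1-\gamma)\operatorname{Var}X+(1-\gamma)^2(\mathbb EX)^2\le M_{n-1}$. Theorem 3 gives $\alpha_n=O(1/n)$. By [1, Proposition 4], $\alpha_{n-1}\ge(1-\gamma)/n$. Hence $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Under these conditions, discounted Q-learning with finite-variance rewards converges almost surely [4]. ∎

### 3.3 Extension to finite horizon

Suppose that the states are divided into stages $1,\dots,T$, and that every action at a stage $t<T$ leads to stage $t+1$. Stage $T$ consists of one absorbing state with zero reward, so its estimate is always zero.

**Theorem 5.** *In a finite-horizon MDP, $M_n=O(1/n)$ for every $K$ and every $\gamma\in(0,1)$.*

*Proof.* At stage $t$, divide $X$, $Y$ and $X^+$ by $(2\sqrt K)^{T-t}$, and define $M_n$ using the rescaled errors. The stepsizes and Proposition 1 are unaffected. In place of (6) we obtain $\|Y_0\|^2\le M/4$, so the proof of Theorem 2 applies with $\theta=1/3$. ∎

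## 4 Counterexample: one decision state, many actions

We now construct the cycle of Section 2.2. To cover larger discount factors, we insert a path of $L-1$ states, which reduces the effective discount factor to $\Gamma=\gamma^L$. Let $\varepsilon>0$ be small, and suppose that
$$L\equiv1\pmod 3,\qquad L\le\varepsilon^{-1/2},\qquad\Gamma\le\varepsilon^2 .\tag{8}$$
Set $p=\varepsilon^2\Gamma^2$ and $J=\lceil1/(\varepsilon p)\rceil$.

The states are $0,\dots,L-1$. Each state $j\ge1$ has one action, which pays zero and leads to $j-1$. State $0$ has $J$ lotteries with Bernoulli($p$) rewards, and a safe action that pays $1/4$. All of these lead to state $L-1$. The safe action is the unique optimal action, and $V^*(0)=1/(4(1-\Gamma))$.

Write $V_n=\bar V^n(0)$ and $U_n=\gamma\bar V^{n-1}(L-1)$. Lottery $i$ observes $R_n(i)+U_n$, where $R_n(i)$ is its reward. By symmetry, all lotteries use the same stepsize in iteration $n$, which we call $a_n$. For any integer $n$, let $h_n=1/2$ if $3$ divides $n$, and $h_n=1$ otherwise.

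Deterministic observations are copied, so $U_n=\gamma^n\Phi(L-n)$ for $1\le n\le L$. We choose $\Phi$ so that $U_1=0$ and $U_n=\Gamma h_{n-1}$ for $2\le n\le L$. If $L=1$, there is a single state and $\Phi=0$.

**Theorem 6.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds whenever $\varepsilon\le\varepsilon_0$ and (8) is satisfied. For every $n\ge1$,*
$$a_n\ge1-10\varepsilon^2\ \text{ if }3\nmid n,\qquad\left|a_n-\tfrac12\right|\le0.01\ \text{ if }3\mid n,\tag{9}$$
$$\|V_n-b_n\|\le15\varepsilon^2,\qquad\text{where }b_n=\max\{a_n,1-a_n\}.\tag{10}$$
*Moreover, the exact rule fails, with $\eta=0.2$.*

*Proof.* We prove (9) and (10) together by induction, assuming both for all indices below $n$. Asymptotic notation refers to $\varepsilon\to0$ and is uniform in $n$, $\gamma$ and $L$.

*The path transmits $V_k$ accurately.* Applying (3) successively at states $j=1,\dots,L-1$ gives
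$$\left\|\bar V^{k+j}(j)-\gamma\,\mathbb E\bar V^{k+j-1}(j-1)\right\|\le\gamma\operatorname{sd}\left(\bar V^{k+j-1}(j-1)\right)\le\gamma^j\operatorname{sd}(V_k).$$
Hence $\|U_{k+L}-\Gamma\,\mathbb EV_k\|\le L\Gamma\operatorname{sd}(V_k)$. Set $b_k=h_k$ for $k\le0$. By (8), (10) and the choice of $\Phi$,
$$\|U_k-\Gamma b_{k-L}\|\le15(L+1)\Gamma\varepsilon^2\le30\sqrt{\varepsilon p},\qquad2\le k\le n .$$
Thus $\|U_k\|\le2\Gamma$ and $\operatorname{Var}U_k=o(p)$ for all $k\le n$. Let $u_k=\mathbb EU_k$. Since $L\equiv1\pmod3$ and $\varepsilon^2\Gamma=\varepsilon\sqrt p$, we obtain from (9), for $n\ge2$,
$$|u_n-u_{n-1}|\ge\Gamma/3\ \text{ if }3\nmid n,\qquad|u_n-u_{n-1}|=o(\sqrt p)\ \text{ if }3\mid n .\tag{11}$$

*The stepsize satisfies (9).* We have $a_1=1$, so let $n\ge2$. Let $Q$ be the estimate of one lottery after iteration $n-1$. By (3),
$$\operatorname{Var}Q+(\mathbb EQ-p-u_{n-1})^2\le(1+o(1))p .\tag{12}$$
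The new observation has variance $(1+o(1))p$. Its covariance with $Q$ is $\operatorname{Cov}(Q,U_n)=o(p)$, and $\beta=p+u_n-\mathbb EQ$.

If $3\nmid n$, then (11) and (12) give $|\beta|\ge(1/3-2\varepsilon)\Gamma$. By (2),
$$1-a_n\le(9+o(1))\,p/\Gamma^2\le10\varepsilon^2 .$$

If $3\mid n$, then $a_{n-1}=1-o(1)$. The reward from iteration $n-1$ is independent of the other terms in $Q$, so $\operatorname{Var}Q\ge a_{n-1}^2p(1-p)$. Now (12) forces $\operatorname{Var}Q=(1+o(1))p$ and $\mathbb EQ-p-u_{n-1}=o(\sqrt p)$. By (11), $\beta=o(\sqrt p)$. The ratio (2) is therefore $1/2+o(1)$.

*The value satisfies (10).* Since $\alpha_0=1$, the estimate of lottery $i$ is $m_n+Z_n(i)$. Here $m_n$ is a weighted average of $U_1,\dots,U_n$ with deterministic weights, and $Z_n(i)$ is the same weighted average of the rewards of lottery $i$. The estimate of the safe action is $1/4+m_n'$, where $m_n'$ is another such average of $U_1,\dots,U_n$. Both $m_n$ and $m'_n$ have norm at most $2\Gamma\le2\varepsilon^2$.

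For $n\ge2$, (9) gives $(1-a_n)(1-a_{n-1})\le10\varepsilon^2$. Hence $Z_n(i)$ is within $10\varepsilon^2$ of $a_nR_n(i)+(1-a_n)R_{n-1}(i)$. This also holds for $n=1$, where the second term is absent. Define
$$G_n=\max\Big\{\tfrac14,\ \max_i\big[a_nR_n(i)+(1-a_n)R_{n-1}(i)\big]\Big\}\in[0,1].$$
Then $\|V_n-G_n\|\le14\varepsilon^2$. We have $G_n=b_n$ unless one of the two rounds has no winner, or some lottery wins both. The probability of this exception is at most
$$2e^{-Jp}+Jp^2\le2e^{-1/\varepsilon}+2\varepsilon^5\le\varepsilon^4 .$$
So $\|G_n-b_n\|\le\varepsilon^2$, which proves (10) and completes the induction.

Finally, Chebyshev's inequality shows that, with probability at least $0.99$, we have $V_n\ge0.49$ while the estimate of the safe action is at most $0.26$. Since $V^*(0)\le0.26$, the rule fails with $\eta=0.2$. ∎

## 5 Counterexample: two actions

A choice among many actions can be replaced by a binary tree of choices. The difficulty is that every edge of the tree has its own optimal stepsize, and may average away the noise before it reaches the root.

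We avoid this with a reward that has two parts. A small exponential term makes the maximum grow steadily up the tree, while keeping its variance low at every level. A rare large loss gives the leaves a much higher variance, but is almost entirely removed by the first maximization. The leaves then control the dynamics, and the tree only transmits their maximum.

### 5.1 Construction

Let $\gamma$ be close to $1$, and let $L$ be the smallest multiple of $3$ with $\gamma^L\le31/32$. Define
$$\Gamma=\gamma^L,\quad\kappa=1-\Gamma,\quad d=L-1,\quad\lambda=10^5,\quad\Lambda=\lambda^3/\Gamma,\quad g=\kappa\Lambda,\quad\delta=\frac{g}{d\ln2}.$$
Note that $\Lambda=\lambda^3+g$. As $\gamma\to1$, we have $d\to\infty$ and eventually $\kappa\in[1/32,1/16]$. Asymptotic notation in this section refers to this limit, and is uniform over iterations and states. In particular, $g$ and $\Lambda$ are $O(1)$, and $\delta=O(1/d)$.

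The states are the nodes of a complete binary tree of height $d$, together with an absorbing state with zero reward. Leaves have height $0$. An internal node has two actions, which pay zero and lead to its children. A leaf also has two actions. *Quit* pays $1$ and leads to the absorbing state. *Play* leads to the root and pays
$$\min\{\delta\omega,g\}-4^d\chi,$$
where $\omega$ is standard exponential and $\chi$ is an independent Bernoulli($16^{-d}$) variable. This reward has variance $1+o(1)$ and mean at most $\delta<\kappa$. Hence quitting is the unique optimal action at a leaf, and every leaf has optimal value $1$.

Let $U_n=\gamma\bar V^{n-1}(\text{root})$, and define $u_n$ and $y_n$ by
$$u_n=\mathbb EU_n=\lambda^3-\lambda y_n .$$
We set $\Phi=0$ at the absorbing state and $\Phi=\Phi_j$ at height $j$. As before, $U_n=\gamma^n\Phi_{L-n}$ for $1\le n\le L$. We choose the $\Phi_j$ so that, for these $n$, the value of $y_n$ is $0.4$, $1.3$ or $2$ according as $n\equiv0$, $1$ or $2\pmod3$.

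It is convenient to follow each round of leaf updates up the tree. For a node $v$ of height $j$, let $V_n(v)=\gamma^{-j}\bar V^{n+j}(v)$. If $j<d$, let $W_n(v)$ be $\gamma^{-j-1}$ times the estimate, after iteration $n+j+1$, of the action leading from the parent of $v$ to $v$. Deterministic observations are copied, so $W_0(v)=U_L/\Gamma$. For $n\ge1$,
$$\begin{aligned}V_n(\ell)&=\max\{1,\ m_n+Z_n(\ell)-F_n(\ell)\}&&\text{at a leaf }\ell,\\ W_n(v)&=(1-a_{n,j})W_{n-1}(v)+a_{n,j}V_n(v)&&\text{at height }j<d,\\ V_n(v)&=\max\{W_n(v'):v'\text{ is a child of }v\}&&\text{at an internal node},\\ U_{n+L}&=\Gamma V_n(\text{root}).\end{aligned}\tag{13}$$
Here $m_n$, $Z_n(\ell)$ and $F_n(\ell)$ are obtained by smoothing the samples of $U$, $\min\{\delta\omega,g\}$ and $4^d\chi$, respectively, with the stepsizes $a_1=1,a_2,\dots,a_n$ of the play action. By symmetry, $a_n$ is the same at all leaves, and the stepsize $a_{n,j}$ is the same at all nodes of height $j$.

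### 5.2 Analysis

We need two lemmas, which are proved in the Appendix. The first describes the tree when its stepsizes are close to $1$.

**Lemma 1.** *Run (13) with any deterministic stepsizes in $[0,1]$ satisfying $a_1=1$, $a_n\ge1/2$ and $a_{n,j}\ge1-d^{-3/2}$. The following hold for $n\ge1$, uniformly over such stepsizes.*

*(a) The variables $U_n$, $m_n$, $V_n(v)$ and $W_n(v)$ have standard deviation $O(1/d)$.*

*(b) We have $|W_n(v)-V_n(v)|\le\Lambda d^{-3/2}$.*

*(c) If $\mathbb Em_n\ge1$ and $v$ has height $j$, then $\mathbb EV_n(v)=\mathbb Em_n+a_ng\,j/d+o(1)$.*

The second lemma gives three intervals that will trap $y_n$. With indices read modulo $3$, let
$$I_0=[0.3,\,0.5],\qquad I_1=[1.2,\,1.4],\qquad I_2=[1.92,\,2.1].$$
The distance between points of different intervals is between $0.52$ and $1.8$.

**Lemma 2.** *If $0<\kappa\le1/16$, $y\in I_n$, $y'\in I_{n-1}$ and $|e|\le0.004\kappa$, then*
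$$(1-\kappa)y+\frac{\kappa}{(y-y')^2}+e\in I_n .$$

**Theorem 7.** *There is $\gamma_2<1$ such that, for every $\gamma\in[\gamma_2,1)$, the exact rule fails on the MDP of Section 5.1. The stepsizes of the play action satisfy $a_n\ge1-4/\lambda^2$ for all $n$.*

*Proof.* We show that, for every $n\ge1$,
$$y_n\in I_n,\tag{14}$$
$$\left|\lambda^2(1-a_n)-(y_n-y_{n-1})^{-2}\right|\le0.001\quad\text{if }n\ge2,\tag{15}$$
$$a_{n,j}\ge1-d^{-3/2}\quad\text{for }0\le j<d .\tag{16}$$
If (14) and (15) hold through index $k$, then $1-a_k\le4/\lambda^2$. Also, $m_1=U_1$, and for $k\ge2$ the mean of $m_{k-1}$ is an average of numbers within $2\lambda$ of $u_k$. It follows that
$$|\mathbb Em_k-u_k|\le8/\lambda .\tag{17}$$
In particular, $\mathbb Em_k\ge1$.

Statement (14) holds for indices up to $L$ by construction. Fix $n$, and assume (14) for indices below $n+L$, and (15) and (16) for indices below $n$. We prove (15) and (16) at $n$, and then (14) at $n+L$. Each variable in (13) depends only on stepsizes from earlier rounds, or from earlier in the same round. Lemma 1 therefore applies to a variable as soon as those stepsizes have been bounded.

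*The leaves.* Let $n\ge2$. By Lemma 1(a), the observations of the play action through iteration $n$ have variance $1+o(1)$. By (3), its previous estimate has variance at most $1+o(1)$. The covariance of that estimate with the new observation equals its covariance with $U_n$, which is $o(1)$. By (17), $\beta=u_n-\mathbb Em_{n-1}$ is within $8/\lambda$ of $\lambda(y_{n-1}-y_n)$. Thus (2) gives
$$1-a_n=\frac{1+o(1)}{\lambda^2(y_n-y_{n-1})^2+r},\qquad|r|\le32 .$$
Since $\lambda=10^5$, this proves (15).

*The tree.* We use induction on the height $j$. Let $v$ have height $j<d$. By Lemma 1(c) and (17),
$$\left|\mathbb EV_n(v)-u_n-a_ng\,j/d\right|\le1 .\tag{18}$$
If $n\ge2$, parts (b) and (c) likewise place $\mathbb EW_{n-1}(v)$ within $1$ of $u_{n-1}+a_{n-1}g\,j/d$. Since $g\le\lambda^3/15$,
$$|\mathbb EV_n(v)-\mathbb EW_{n-1}(v)|\ge0.52\lambda-4g/\lambda^2-2\ge1 .$$
The difference is also at least $1$ when $n=1$, because $W_0(v)\ge\Lambda-0.5\lambda$ and $\mathbb EV_1(v)\le\Lambda-1.3\lambda+1$.

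Now apply (2) to the estimate $W_{n-1}(v)$ and the observation $V_n(v)$; their common scale factor cancels. The denominator is at least $1$, and the numerator is $O(d^{-2})$ by Lemma 1(a). This proves (16) for large $d$.

*The return to the leaves.* Inequality (18) now holds at the root as well. Using $u_{n+L}=\Gamma\,\mathbb EV_n(\text{root})$, $\Gamma(\lambda^3+g)=\lambda^3$ and $\Gamma g=\kappa\lambda^3$, we obtain
$$\left|y_{n+L}-(1-\kappa)y_n-\kappa\lambda^2(1-a_n)\right|\le1/\lambda\le0.001\kappa .$$
For $n\ge2$, (15) and Lemma 2 give $y_{n+L}\in I_n=I_{n+L}$. For $n=1$, the number $y_{1+L}$ is within $10^{-5}$ of $1.3(1-\kappa)\in[1.21,1.3]$, so it lies in $I_1$. This completes the induction.

At every iteration, the estimate of the play action therefore has mean at least $\lambda^3-3\lambda$ and, by (3), variance at most $2$. By Chebyshev's inequality, it exceeds $2$ with probability at least $0.99$. The estimate of quitting and the optimal value are both $1$, so the rule fails. ∎

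*Proof of Theorem 1.* Part (a) follows from Theorems 2 and 3. It implies $K^*(\gamma)\ge\max\{1,\,3/(4\gamma^2)-1\}\ge3/(8\gamma^2)$.

For part (b), Theorem 7 covers $\gamma\ge\gamma_2$. Fix $\varepsilon\le\varepsilon_0$ so small that $\gamma_2^{\varepsilon^{-1/2}-3}\le\varepsilon^2$, and set $\gamma_1=\varepsilon^2$. For $\gamma<\gamma_2$, let $L$ be the smallest positive integer with $L\equiv1\pmod3$ and $\gamma^L\le\varepsilon^2$. Then (8) holds, so Theorem 6 applies. If $\gamma\le\gamma_1$, then $L=1$ and $\Gamma=\gamma$. Otherwise, minimality of $L$ gives $\Gamma>\varepsilon^2\gamma^3>\varepsilon^6\gamma$. In both cases the number of actions is
$$J+1\le2\varepsilon^{-3}\Gamma^{-2}\le2\varepsilon^{-15}/\gamma^2 .$$
We may take $C=2\varepsilon^{-15}$. ∎

## 6 Conclusion

We have determined, up to a constant factor, how many actions can be allowed before exact minimization of prediction error loses its convergence guarantee under synchronous updates. The answer is of order $1/\gamma^2$, and it is exactly one when $\gamma$ is sufficiently close to $1$. The guarantee of [1] thus extends to policy evaluation and to finite horizons, but not to general discounted control. There, the minimizer of the criterion can fail, while the one-state formula, used as a fixed schedule, still converges. The criterion treats the mean observation as a given target, although that target depends on earlier stepsizes through the bias of the maximum.

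The counterexamples are worst-case constructions. Their constants are very large, and the two-action example has a number of states and a reward range that are exponential in $1/(1-\gamma)$. They concern the exact rule, and do not show that the plug-in implementation in [1] fails. The best constants in Theorem 1 remain open.

## Appendix: Proofs

### A.1 Proof of Theorem 3

Let $P$ be the transition matrix and $\mu^n=\mathbb E\bar Q^n-Q^*$. For $n\ge1$, let $\beta^n$ and $N^n$ be the vectors of the quantities $\beta$ and $N$ in the update from $n$ to $n+1$. Products, absolute values and inequalities of vectors are componentwise. We have $\beta^n=-(I-\gamma P)\mu^n$ and
$$\mu^{n+1}=(1-\alpha_n)\mu^n+\alpha_n\gamma P\mu^n,\qquad\beta^{n+1}=(1-\alpha_n)\beta^n+\gamma P(\alpha_n\beta^n).$$
The first identity shows that $\|\mu^n\|_\infty$ is nonincreasing. Hence $\|\beta^n\|_\infty\le2\sqrt{M_m}$ for $n\ge m\ge1$. The second gives
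$$(I-\gamma P)(\alpha_n|\beta^n|)\le|\beta^n|-|\beta^{n+1}| .$$
Sum over $n$ and multiply by the nonnegative matrix $(I-\gamma P)^{-1}$. In every component, we obtain
$$\sum_{n\ge m}\alpha_n|\beta^n|\le\frac{2\sqrt{M_m}}{1-\gamma},\qquad\text{and so}\qquad\sum_{n\ge m}\alpha_n(\beta^n)^2\le\frac{4M_m}{1-\gamma}.$$
Summing (4) now yields, for every $z$ and every $k\ge m$,
$$\operatorname{Var}\bar Q^k(z)+\sum_{n=m}^{k-1}\alpha_n(z)N^n(z)\le\frac{9M_m}{1-\gamma}.\tag{19}$$
Each term $\alpha N$ is nonnegative. Therefore $M_k\le C_1M_m$ for all $k\ge m$, with $C_1=10/(1-\gamma)$. In particular, $N$ and $D$ are bounded, and the projection formula gives $\alpha N\ge c\max\{N,0\}^2$ for a constant $c>0$.

Next, fix $n$, and let $s^2=\max_z\operatorname{Var}\bar Q^n(z)$ and $\bar N=\max_zN^n(z)$. At every state, $\operatorname{Cov}(X,Y)\le\gamma s^2$. At a state of largest variance, this gives $(1-\gamma)s^2\le\bar N$. At an arbitrary state, it gives $\beta^2\le\bar N+\gamma s^2\le\bar N/(1-\gamma)$. Consequently,
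$$M_n\le s^2+\frac{\|\beta^n\|_\infty^2}{(1-\gamma)^2}\le\frac{2\bar N}{(1-\gamma)^3}.$$
Summing (19) over the states, we conclude that $R_m=\sum_{n\ge m}M_n^2$ satisfies $R_m\le C_2M_m$ for a constant $C_2$. Then $R_{m+1}=R_m-M_m^2\le R_m-R_m^2/C_2^2$. As long as $R_{m+1}>0$, this gives $1/R_{m+1}\ge1/R_m+1/C_2^2$, so $R_m=O(1/m)$. Finally, for $k\ge2m$,
$$mM_k^2\le C_1^2\sum_{n=m}^{2m-1}M_n^2\le C_1^2R_m .$$
Taking $m=\lfloor k/2\rfloor$ gives $M_k=O(1/k)$. ∎

### A.2 Proof of Lemma 1

Since $0\le Z_n\le g$ and $\Gamma\Lambda=\lambda^3$, induction in (13) gives $U_n,m_n\in[0,\lambda^3]$ and $V_n(v),W_n(v)\in[0,\Lambda]$. Part (b) follows.

For part (a), we use the Poincaré inequality for products of exponential distributions [16]. It implies that a function of independent standard exponential variables with Euclidean Lipschitz constant $\rho$ has variance at most $4\rho^2$.

First run (13) with the same stepsizes and the same variables $\omega$, but with every $\chi$ replaced by zero. Suppose that each $\omega$ is changed by at most $t$. Then each $Z_n(\ell)$ changes by at most $\delta t$. By induction, $V_n(v)$ and $W_n(v)$ change by at most $\delta t/\kappa$, while $U_n$ and $m_n$ change by at most $\Gamma\delta t/\kappa$. These variables are thus $(\delta/\kappa)$-Lipschitz for the maximum norm, and hence for the Euclidean norm. In this run, their standard deviations are at most $2\delta/\kappa=O(1/d)$.

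We now compare the two runs. Let $\xi_k=\max_\ell\min\{F_k(\ell),\Lambda\}$, with $\xi_0=0$. Since $\mathbb EF_k(\ell)=4^{-d}$ and there are $2^d$ leaves, $\|\xi_k\|^2\le\Lambda2^{-d}$. Let $\Delta_k$ be the largest absolute difference between the runs in $m_k$ or in an unscaled estimate $\bar Q^k$ at an internal node, with $\Delta_0=0$. The values $\bar V^k$ differ by at most $\Delta_k+\xi_k$. All stepsizes are at least $1/2$, so
$$\Delta_{k+1}\le\max_{1/2\le\alpha\le1}\left[(1-\alpha)\Delta_k+\alpha\gamma(\Delta_k+\xi_k)\right]\le\tfrac{1+\gamma}{2}\Delta_k+\xi_k .$$
Also, $L(1-\gamma)\ge\kappa\ge1/32$. Therefore $\|\Delta_k\|+\|\xi_k\|=O(d\,2^{-d/2})$ uniformly in $k$. The scale factors defining $V_n(v)$ and $W_n(v)$ are at most $1/\Gamma$, so (a) follows.

For part (c), let $Z^*$ be the maximum of $Z_n(\ell)$ over the $2^j$ leaves below $v$. Applying (b) at each level gives
$$|V_n(v)-m_n-Z^*|\le\Lambda d^{-1/2}+\xi_n+\max\{1-m_n,0\}.$$
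If $\mathbb Em_n\ge1$, the last term has mean at most $\operatorname{sd}(m_n)$, so the right side has mean $o(1)$. It remains to show that $\mathbb EZ^*=a_ng\,j/d+o(1)$.

Let $\omega^*$ be the largest of the $2^j$ exponential variables drawn at these leaves in iteration $n$. Then $\mathbb E\omega^*\ge j\ln2$ and $\mathbb E\max\{\omega^*-d\ln2,0\}\le2^{j-d}\le1$. Since $Z^*\ge a_n\delta\min\{\omega^*,d\ln2\}$, we obtain
$$\mathbb EZ^*\ge a_n\delta(j\ln2-1).$$

For the upper bound, let $w_1,\dots,w_n$ be the smoothing weights. They sum to $1$, and each is at most $a_n$ because $w_n=a_n\ge1/2$. Put $\tau=1-1/d$. The inequality $1-\tau s\ge(1-\tau)^s$ for $s\in[0,1]$ gives
$$\mathbb E\exp\left(\frac{\tau Z_n(\ell)}{\delta a_n}\right)\le\prod_{k=1}^n\left(1-\frac{\tau w_k}{a_n}\right)^{-1}\le(1-\tau)^{-1/a_n}\le d^2 .$$
Summing over the leaves and applying Jensen's inequality,
$$\mathbb EZ^*\le\frac{a_n\delta}{\tau}(j\ln2+2\ln d).$$
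Since $\delta\ln2=g/d$, both bounds equal $a_ng\,j/d+o(1)$. ∎

### A.3 Proof of Lemma 2

Fix $y'\in I_{n-1}$ and let $f(y)=(y-y')^{-2}-y$. On $I_n$ we have $|f'|\le1+2/0.52^3<16$, so $y+\kappa f(y)$ is increasing. It therefore suffices to check that $f\ge0.004$ at the left endpoint and $f\le-0.004$ at the right endpoint. Taking the least favorable $y'$ in each case gives the following bounds.

| Interval | Lower bound on $f$ at the left endpoint | Upper bound on $f$ at the right endpoint |
|---|---|---|
| $I_0$ | $1.8^{-2}-0.3>0.008$ | $1.42^{-2}-0.5<-0.004$ |
| $I_1$ | $0.9^{-2}-1.2>0.034$ | $0.9^{-2}-1.4<-0.165$ |
| $I_2$ | $0.72^{-2}-1.92>0.009$ | $0.7^{-2}-2.1<-0.059$ |

This proves the lemma. ∎
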